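# Connectives That Preserve Monitorability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Specifications are assembled from parts, and a runtime verification tool would like to infer the monitorability of the whole from that of the parts. For persistently informative (universal Pnueli–Zaks) monitorability, this inference is valid for the Boolean connectives and fails for "eventually". We determine all connectives for which it is valid, where a connective is a recHML formula with possibly negated holes and the arguments are regular properties over at least two actions. A connective preserves monitorability exactly when one fixed combinator, which sees only the verdicts of its argument monitors, turns persistently informative finite-state monitors into another such monitor. This condition is decidable. With "next" as a primitive and three actions, it is EXPTIME-complete for LTL and 2EXPTIME-complete for recHML. Under the same conventions, deciding whether a connective yields a monitorable property for *all* regular arguments is EXPTIME-complete for both logics. The results hold over finfinite traces and over infinite traces.

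## 1 Introduction

A monitorability guarantee is easiest to use when it can be read off the way a specification was built. In the hierarchy of Aceto, Achilleos, Francalanza, Ingólfsdóttir and Lehtinen [1], safety and co-safety come with grammars that serve this purpose. The situation changes at the level of *persistently informative* monitorability, which asks for a sound monitor that can always still reach a verdict. This level is the usual reading of the definition of Pnueli and Zaks [17], and we simply call it *monitorability*.

The fragments that [1] offers for this level consist of formulae $\varphi_1\wedge\varphi_2$ and $\varphi_1\vee\varphi_2$ in which $\varphi_1$ is restricted and $\varphi_2$ is arbitrary. They are, in effect, formulae with a hole. This suggests asking about formulae with holes in general. Which of them turn monitorable arguments into a monitorable result? When one does, can its monitor be assembled from monitors for the arguments, without inspecting their specifications?

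*Example 1.* Let $a,b$ be distinct actions. The connective $\mathsf F\,H$ does not preserve monitorability: $\{a^\omega\}$ is monitorable, but "eventually $a$ forever" is not. Now consider
$$C_1=\mathsf F(H\leftrightarrow \mathsf XH),\qquad C_2=\mathsf F\big((H_1\leftrightarrow \mathsf XH_1)\wedge(H_2\leftrightarrow \mathsf XH_2)\big).$$

The first does preserve it. Let $z$ be a non-empty trace that determines the argument. The argument has the same truth value at the three displayed occurrences of $z$ in $zzaz$. One of the two gaps is even, so the value cannot alternate throughout. Hence every trace containing $zzaz$ satisfies $C_1$.

The second does not. Cut a trace into maximal blocks of $a$'s and maximal blocks of other actions. Take for $H_1$ "the trace starts with $a$", and for $H_2$ "the trace is empty, or its first block has finite even length". Both are monitorable. With these arguments, $C_2$ fails on every finite trace and holds on every trace ending in $a^\omega$, so no verdict is ever sound. ∎

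Monitorable properties are known to form a Boolean algebra [4,8], whereas those of the weaker, informative level are closed under neither union nor intersection [2]. Specification patterns [10] have been classified by monitorability with their placeholders read as atomic propositions [6]. As $\mathsf F\,H$ shows, monitorability in that sense need not survive substitution. Monitors that refer to the verdicts of other monitors appear in [11], for a fixed specification, and LTL formulae with holes appear in [16], where they are completed from examples. To our knowledge, the problem of characterising the connectives that preserve monitorability has not been posed before.

**Contributions.** We solve this problem for regular arguments over at least two actions, and for connectives written in recHML with possibly negated holes.

1. We show that preservation is equivalent to an operational condition and to a combinatorial one (Thm. 1). The operational condition says that a fixed combinator preserves persistent informativeness. Thus, whenever a connective preserves monitorability, finite-state monitors can be composed along it as black boxes.
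2. We prove that preservation is EXPTIME-complete for LTL and 2EXPTIME-complete for recHML (Thm. 2). The logics separate here, although satisfiability is in PSPACE for both [18].
3. We characterise the connectives that, like those of [1], yield a monitorable property for every regular argument. Recognising them is EXPTIME-complete for both logics (Thm. 3).

The lower bounds use three actions and count $\mathsf X$ as one symbol. Thm. 4 transfers these results to infinite traces. Two proofs are deferred to the appendices.

## 2 Preliminaries

*Traces.* We fix a finite set $\mathrm{Act}$ containing distinct actions $a$ and $b$. The *finfinite* traces are $\mathrm{Trc}=\mathrm{Act}^*\cup\mathrm{Act}^\omega$. A *proper suffix* of a trace is obtained by deleting a non-empty prefix. An infinite trace is *periodic* if it has the form $p^\omega$, or equivalently if it is a proper suffix of itself. It is *ultimately periodic* if it has the form $up^\omega$.

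*Properties.* A property is a set $P\subseteq\mathrm{Trc}$. It is *regular* if its finite part is regular and its infinite part is $\omega$-regular. A finite trace $s$ *determines* $P$ if $s\,\mathrm{Trc}$ is contained in $P$ or disjoint from it. The property is *monitorable* if every finite trace has a finite extension that determines it.

For regular $P$, the equivalence "$sh\in P\Leftrightarrow sh'\in P$ for all finite $s$" on traces $h,h'$ has finitely many classes. Indeed, the class of $h$ is fixed by the set of states from which automata for $P$ accept $h$.

*Monitors.* We identify a monitor with two disjoint, extension-closed sets of finite traces, those it accepts and those it rejects. It is *sound* for $P$ if $s\,\mathrm{Trc}\subseteq P$ for accepted $s$ and $s\,\mathrm{Trc}\cap P=\emptyset$ for rejected $s$. It is *persistently informative* if every finite trace has an extension that receives a verdict. It is *finite-state* if both sets are regular, in which case it can be written in the monitor calculus of [1, App. B]. A regular property is monitorable if and only if it has a sound, persistently informative, finite-state monitor [1, Thms. 2 and 7].

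The next lemma is essentially [9, Prop. 3].

**Lemma 1.** *For persistently informative finite-state monitors $m_1,\dots,m_k$, there is a word $z$ such that every $m_i$ gives a verdict on $sz$, for every finite $s$. In particular, finitely many regular monitorable properties have a word $z$ such that every $sz$ determines all of them.*

*Proof.* Take a deterministic automaton that tracks all the verdicts. From each reachable state one can reach a state where every monitor has a verdict, and the set of such states cannot be left. Treat the reachable states one at a time, each time extending the word built so far until it takes that state into this set. ∎

**Lemma 2.** *Let $Q$ be regular and closed under prepending actions. Suppose that for every trace $h$ there is a word $u$ with $uh\in Q$. Then there is a word $x$ such that $Q$ contains every trace with factor $x$.*

*Proof.* Let $h_1,\dots,h_\ell$ represent the classes of the above equivalence for $Q$. Put $x_0=\varepsilon$, and obtain $x_i$ by prepending a word to $x_{i-1}$ so that $x_ih_i\in Q$. Take $x=x_\ell$. ∎

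## 3 A Hierarchy of Connectives

*The Logic.* A *connective* is a formula of the grammar
$$\varphi::=\mathsf{tt}\mid\mathsf{ff}\mid H_i\mid\neg\varphi\mid\varphi\vee\varphi\mid\varphi\wedge\varphi\mid\langle c\rangle\varphi\mid[c]\varphi\mid\mathsf X\varphi\mid\min Y.\varphi\mid\max Y.\varphi\mid Y,$$
where $c\in\mathrm{Act}$ and $H_1,\dots,H_k$ are *holes*. All fixpoint variables are bound and guarded, and negation applies only to subformulae without free fixpoint variables. The size of a connective is its length.

We use the finfinite semantics of [1]. Thus $\langle c\rangle\varphi$ holds of the traces $ch$ such that $h$ satisfies $\varphi$, the modality $[c]$ is its dual, and $\mathsf X\varphi$ means $\bigvee_c\langle c\rangle\varphi$. We write $c$ for $\langle c\rangle\mathsf{tt}$ and $\mathit{end}$ for $\neg\mathsf X\,\mathsf{tt}$.

An *LTL connective* uses only holes, actions, Boolean operators, $\mathsf X$, and $\varphi\,\mathsf U\,\psi=\min Y.(\psi\vee(\varphi\wedge\mathsf XY))$. We put $\mathsf F\varphi=\mathsf{tt}\,\mathsf U\,\varphi$ and $\mathsf G\varphi=\neg\mathsf F\neg\varphi$.

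*The Arguments.* An *argument* assigns a property to each hole. We view it as a map $\lambda:\mathrm{Trc}\to\Gamma$, where $\Gamma=\{0,1\}^k$ is the set of *labels*. It is regular, or monitorable, if all $k$ properties are. We write $C(\lambda)$ for the property that $C$ denotes under $\lambda$. It is regular whenever $\lambda$ is.

**Definition 1.** A connective $C$

- *preserves* monitorability if $C(\lambda)$ is monitorable for every regular monitorable $\lambda$;
- *ensures* monitorability if $C(\lambda)$ is monitorable for every regular $\lambda$;
- is *uniform* if a single persistently informative monitor is sound for $C(\lambda)$ for every regular $\lambda$.

The connectives $\varphi_1\wedge H$ and $\varphi_1\vee H$ behind the persistently informative fragments of [1] are uniform, because their verdicts come from $\varphi_1$ alone.

**Proposition 1.** *Uniform connectives ensure monitorability, and connectives that ensure it preserve it. Neither converse holds.*

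*Proof.* The implications are immediate. The connective $C_1$ of Example 1 preserves monitorability. It maps "the trace has finite even length" to $\mathrm{Act}^\omega$, which is not monitorable.

Next, let $C=\mathsf G(a\leftrightarrow\mathsf XH)$ and let $\lambda$ be regular. For every trace $h$, one of $ah$ and $bh$ violates $C(\lambda)$. Lemma 2, applied to the complement, shows that $C(\lambda)$ is monitorable. However, any finite $s$ satisfies $C(\lambda)$ for a suitable finite set $\lambda$ of its suffixes, while $sa$ violates $C(\emptyset)$. A monitor that is sound for all regular arguments therefore gives no verdict. ∎

## 4 A Monitor Combinator for Every Connective

Fix a connective $C$ of size $n$.

*Types.* The *closure* of $C$ is the least set that contains $C$, the unfolding of each of its fixpoint formulae, and the immediate subformulae of its other members. It has at most $n$ elements. Let $\Theta$ be its powerset. The *type* $\mathrm{tp}_\lambda(h)\in\Theta$ consists of the closure formulae that $h$ satisfies under $\lambda$. It depends on $\lambda$ only through the labels of the suffixes of $h$. Two types *disagree* if exactly one of them contains $C$.

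Since fixpoints are guarded, unfolding them yields maps $\delta_{(c,\gamma)}:\Theta\to\Theta$, for $c\in\mathrm{Act}$ and $\gamma\in\Gamma$, such that
$$\mathrm{tp}_\lambda(ch)=\delta_{(c,\lambda(ch))}(\mathrm{tp}_\lambda(h)).\tag{1}$$
This is the familiar backward determinism of alternating automata [5]. A *labelled word* is a word over $\mathrm{Act}\times\Gamma$, and we extend $\delta$ by $\delta_{vv'}=\delta_v\circ\delta_{v'}$. Words therefore act on types *from right to left*.

We need the types that actually occur. With $\lambda$ ranging over all arguments, let
$$\Theta_{\rm fin}=\{\mathrm{tp}_\lambda(f)\mid f\text{ finite}\},\qquad\Theta_{\rm inf}=\{\mathrm{tp}_\lambda(g)\mid g\text{ ultimately periodic}\}.$$

**Lemma 3.** *If $\lambda$ is regular and $g$ is infinite, then $\mathrm{tp}_\lambda(g)\in\Theta_{\rm inf}$.*

*Proof.* The infinite traces with this type form a non-empty $\omega$-regular set, which contains an ultimately periodic trace. ∎

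Periodic traces need care, because equal suffixes must carry equal labels. The following lemma will let us avoid them.

**Lemma 4.** *Let $\theta\in\Theta_{\rm inf}$. Suppose that for every action $c$, some labelled word $v$ with last action $c$ satisfies $\delta_v(\theta)=\theta$. Then $\theta=\mathrm{tp}_\lambda(g)$ for some $\lambda$ and some $g$ that is ultimately periodic but not periodic.*

*Proof.* Suppose the given witness is $p^\omega$. Choose $c$ different from the last action of $p$, take the corresponding $v$, and let $u$ be its underlying word. The trace $cp^\omega$ is not periodic, and so neither is $u'p^\omega$ for any non-empty suffix $u'$ of $u$. These traces are therefore distinct from one another and from the suffixes of $p^\omega$. We may relabel them according to $v$, after which $up^\omega$ has type $\theta$. ∎

*The Combinator.* Let $\bar m=(m_1,\dots,m_k)$ be finite-state monitors. The combinator starts a copy of each $m_i$ at every position of the trace and collects their verdicts.

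If every $m_i$ has a verdict on $s$, let $\mu(s)\in\Gamma$ be the tuple of these verdicts, with $1$ for acceptance. Otherwise $\mu(s)$ is undefined. For $s=c_1\cdots c_\ell$, let $\mathrm{obs}(s)$ be the longest labelled word
$$(c_1,\mu(c_1\cdots c_\ell))\,(c_2,\mu(c_2\cdots c_\ell))\cdots(c_j,\mu(c_j\cdots c_\ell))$$
in which all labels are defined.

**Definition 2.** Let $\mathrm{Poss}(s)=\delta_{\mathrm{obs}(s)}(\Theta)\cap(\Theta_{\rm fin}\cup\Theta_{\rm inf})$. The monitor $C[\bar m]$ accepts $s$ if every type in $\mathrm{Poss}(s)$ contains $C$, and rejects $s$ if none does.

The rule that turns $\mathrm{obs}(s)$ into a verdict depends on $C$ alone. In this sense the $m_i$ are black boxes.

**Lemma 5.** *$C[\bar m]$ is a finite-state monitor. It is sound for $C(\lambda)$ whenever $\lambda$ is regular and $\bar m$ is sound for $\lambda$. Moreover, $\mathrm{Poss}(s)$ always meets both $\Theta_{\rm fin}$ and $\Theta_{\rm inf}$.*

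*Proof.* If $\bar m$ is sound for a regular $\lambda$, then the labels in $\mathrm{obs}(s)$ are those that $\lambda$ gives to the corresponding suffixes of $sh$, for any $h$. By (1) and Lemma 3, $\mathrm{tp}_\lambda(sh)\in\mathrm{Poss}(s)$. This proves soundness.

Such a $\lambda$ always exists: assign to $H_i$ the traces with a prefix accepted by $m_i$. Taking $h$ finite and then infinite proves the last claim. It also shows that no trace receives both verdicts.

Since $\mathrm{obs}(s)$ is a prefix of $\mathrm{obs}(sr)$, we have $\mathrm{Poss}(sr)\subseteq\mathrm{Poss}(s)$, so verdicts are irrevocable. Finally, the accepted and rejected sets are definable in monadic second-order logic, hence regular. ∎

## 5 A Characterisation of Preservation

To defeat a connective, an argument must keep two types apart, whichever actions are prepended to the trace. To be monitorable, it must also be able to forget the rest of the trace. We capture these two demands in a finite object.

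Let $\mathcal R$ be a family of subsets of $\Theta$. A labelled word $v$ *leads from $U$ to $V$ in $\mathcal R$* if $\delta_v(U)=V$ and $\delta_{v'}(U)\in\mathcal R$ for every suffix $v'$ of $v$. An unlabelled word leads from $U$ to $V$ if some labelling of it does.

**Definition 3.** An *obstruction* for $C$ is a family $\mathcal R\subseteq2^\Theta$ with a member $U_0$ such that:

- **(O1)** every action leads from every $U\in\mathcal R$ to some member of $\mathcal R$;
- **(O2)** there is a word $w\in\mathrm{Act}^*$ that leads in $\mathcal R$ from every $U\in\mathcal R$ to $U_0$;
- **(O3)** $U_0$ contains types $\theta\in\Theta_{\rm fin}$ and $\theta'\in\Theta_{\rm inf}$ that disagree.

The labelling of $w$ in (O2) may depend on $U$. This condition is D3-directability in the sense of Imreh and Steinby [14].

**Theorem 1 (Preservation).** *For every connective $C$, the following are equivalent.*

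1. *$C$ preserves monitorability of regular properties.*
2. *$C[\bar m]$ is persistently informative whenever $m_1,\dots,m_k$ are persistently informative finite-state monitors.*
3. *$C$ has no obstruction.*

The proof adapts two standard devices: words of minimal rank, from the theory of synchronising automata [19], and markers, from finitary coding [15].

*Proof.* **2 implies 1.** A regular monitorable argument has sound, persistently informative, finite-state monitors. Apply Lemma 5.

**3 implies 2.** Let $z$ be the word that Lemma 1 gives for $\bar m$. For $u=c_1\cdots c_\ell$, let $\hat u$ be the labelling of $u$ whose $i$-th label is $\mu(c_i\cdots c_\ell z)$. Then $\mathrm{obs}(uz)$ begins with $\hat u$, and $\hat u$ is a suffix of $\widehat{u'u}$ for every $u'$. Since verdicts are irrevocable,
$$\widehat{ux}=\hat u\,\hat x\quad\text{whenever $x$ begins with $z$.}\tag{2}$$

Among the words beginning with $z$, choose $y$ so that $V=\delta_{\hat y}(\Theta)$ has as few elements as possible. Put
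$$U_u=\delta_{\hat u}(V),\qquad \mathcal R=\{U_u\mid u\in\mathrm{Act}^*\}.$$
Every word $u'$ leads from $U_u$ to $U_{u'u}$ in $\mathcal R$. In particular, (O1) holds.

By (2), $U_{yzu}=\delta_{\hat y}(U_{zu})\subseteq V$. Also by (2), $U_{yzu}=\delta_{\widehat{yzuy}}(\Theta)$, and this set has at least $|V|$ elements by the choice of $y$. Hence $U_{yzu}=V$ for every $u$.

Now fix any finite $s$. A further use of (2) gives $U_{syzu}=\delta_{\hat s}(V)=U_s$. So (O2) holds with the word $syz$ and the target $U_s$. As there is no obstruction, (O3) fails for $U_s$.

The word $\mathrm{obs}(syz)$ begins with $\hat s\hat y$, so $\mathrm{Poss}(syz)\subseteq U_s$. Within $\mathrm{Poss}(syz)$, every type from $\Theta_{\rm fin}$ therefore agrees with every type from $\Theta_{\rm inf}$. Both kinds occur by Lemma 5, so all these types agree. Thus $C[\bar m]$ gives a verdict on $syz$.

**1 implies 3.** Let $\mathcal R,U_0,w,\theta,\theta'$ be as in Def. 3. By (O1) we may assume that $w$ is non-empty. We construct a regular monitorable $\lambda$ for which $C(\lambda)$ is not monitorable.

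*The witnesses.* For every action $c$, some labelling $v$ of $wc$ leads from $U_0$ to $U_0$. Then $\delta_v$ permutes the finite set $U_0$, so a positive power of it fixes $\theta'$. By Lemma 4, $\theta'$ is the type of an ultimately periodic, non-periodic trace $g$. Let $f$ be a finite trace of type $\theta$. Since $f$ and $g$ have no common suffix, one argument $\lambda_0$ gives both of them these types.

Choose $K\ge|w|$ so large that the marker $z=a^Kb$ occurs in neither $f$ nor $g$. Distinct occurrences of $z$ in a trace never overlap.

*The transducer.* We define a finite transducer that reads actions from right to left and outputs one label for each. Its states are pairs $(U,x)$ with $U\in\mathcal R$ and $x\in\mathrm{Act}^{|wz|}$. On reading $c$, it outputs a label $\gamma$ with $U'=\delta_{(c,\gamma)}(U)\in\mathcal R$, which exists by (O1). It then moves to $(U',x')$, where $x'$ is $cx$ without its last action.

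The choice of $\gamma$ is fixed in advance, subject to one rule. Suppose $x'$ begins with $w'z$, where $w=w''w'$ and $w'\ne\varepsilon$. Then $\gamma$ is chosen, if possible, so that $w''$ leads from $U'$ to $U_0$ in $\mathcal R$. At most one $w'$ qualifies, because $|z|>|w|$ and markers do not overlap.

Let $q_0=(U_0,wz)$. Reading $wz$ takes every state to $q_0$. Indeed, once $z$ has been read, (O2) says that $w$ leads from the current set to $U_0$. By induction, the preferred choice is then available at each action of $w$.

*The argument.* Call a trace an *anchor* if it is $f$, is $g$, or begins with $wz$. If $h$ has an anchor as a proper suffix, write $h=uh'$ with $h'$ an anchor and $u$ non-empty and as short as possible. Let $\lambda(h)$ be the last label that the transducer outputs when it reads $u$ from $q_0$.

No suffix of $f$ or $g$ falls under this case, since these traces avoid $z$ and $g$ is not periodic. On these finitely many suffixes we let $\lambda$ agree with $\lambda_0$. All remaining traces receive one fixed label.

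Under $\lambda$, the traces $f$ and $g$ still have types $\theta$ and $\theta'$. The argument is regular, since its definition can be written in monadic second-order logic. It is also monitorable. For non-empty $s$, the first anchor among the proper suffixes of $swzh$ is reached after at most $|s|$ actions. That anchor contains $z$, so it is neither $f$ nor $g$, and its position depends only on $swz$. Hence $\lambda(swzh)$ does not depend on $h$.

*The result is not monitorable.* Let $r$ be any finite trace, put $y=wz\,r\,wz$, and let $v$ be the labelling of $y$ that the transducer produces from $q_0$. This run ends in $q_0$, so $\delta_v$ permutes $U_0$. Choose $j\ge1$ such that $\delta_v^{\,j}$ is the identity on $U_0$.

Let $h\in\{f,g\}$. Every occurrence of $wz$ in $y^jh$ lies within $y^j$, because a marker can neither lie in $h$ nor overlap the final marker of $y^j$. The transducer, reading $y^j$ from $q_0$, is therefore in state $q_0$ at every anchor of $y^jh$. Consequently, $\lambda$ labels the positions of $y^j$ in $y^jh$ by $v^j$.

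By (1), $y^jf$ and $y^jg$ have the disagreeing types $\theta$ and $\theta'$. Both extend $wzr$. As $r$ was arbitrary, no extension of $wz$ determines $C(\lambda)$. ∎

## 6 Deciding Preservation

To search for an obstruction we first need the types mentioned in (O3).

**Lemma 6.** *$\Theta_{\rm fin}$ and $\Theta_{\rm inf}$ can be computed in time $2^{n^{O(1)}}$.*

The proof is in Appendix A. The next lemma avoids a search through all families, using the pairwise test for directability [14].

**Lemma 7.** *Given $\mathcal Q\subseteq2^\Theta$ and $U_0\in\mathcal Q$, one can decide whether some $\mathcal R\subseteq\mathcal Q$ containing $U_0$ satisfies (O1) and (O2), in time polynomial in $|\mathcal Q|$ and $2^n$.*

*Proof.* Start with $\mathcal R=\mathcal Q$. Repeatedly delete a member $U$ if it violates (O1), or if no word leads in $\mathcal R$ both from $U$ to $U_0$ and from $U_0$ to $U_0$. The second test is a reachability question in $\mathcal R\times\mathcal R$. No member of a solution is ever deleted, so $U_0$ survives if a solution exists.

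Conversely, suppose that $U_0$ survives. The final family satisfies (O1). Place a token on each of its members, and call the token on $U_0$ the leader. Pick another token and a word that takes both it and the leader to $U_0$. By (O1), the remaining tokens can follow this word within $\mathcal R$. From then on, the picked token copies the leader. Repeating this for every token, and prepending each word to the previous ones, gives a word as in (O2). ∎

**Lemma 8.** *If an LTL connective has an obstruction, then it has one whose sets have at most two elements.*

*Proof.* Let $\mathcal R,U_0,w,\theta,\theta'$ be an obstruction, and let $v$ be a labelled word with $\delta_v(U_0)=U_0$. LTL-definable languages are aperiodic [7], and $\theta$ is the type of an actual labelled trace. Hence $\delta_v^{\,j+1}(\theta)=\delta_v^{\,j}(\theta)$ for large $j$. Since $\delta_v$ permutes $U_0$, it fixes $\theta$. The same holds for $\theta'$.

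Let $\mathcal R'$ consist of the sets $\delta_v(\{\theta,\theta'\})$, where $v$ leads in $\mathcal R$ from $U_0$ to any member. It inherits (O1). Given such a $v$, choose a labelling $v'$ of $w$ that leads from $\delta_v(U_0)$ to $U_0$. Then $\delta_{v'v}$ fixes $\theta$ and $\theta'$. So $w$ leads in $\mathcal R'$ from every member to $\{\theta,\theta'\}$. ∎

**Theorem 2.** *Deciding whether a connective preserves monitorability of regular properties is in 2EXPTIME, and in EXPTIME for LTL connectives. Over three actions, the two problems are complete for these classes.*

*Proof.* Use Lemma 6 to list the sets $U_0$ that satisfy (O3), and apply Lemma 7 to each. In general we take $\mathcal Q=2^\Theta$. For LTL, Lemma 8 lets us restrict both $U_0$ and $\mathcal Q$ to sets with at most two elements. The lower bounds are proved in Appendix B. ∎

*Remark 1.* The 2EXPTIME lower bound uses only one feature beyond LTL, namely tests of the remaining length of the trace modulo small primes. A monitorable argument cannot keep track of this length. The connective can thus carry out checks at positions that the argument is unable to anticipate.

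## 7 Unconstrained Arguments

We return to connectives that, like those of [1], ask nothing of their arguments beyond regularity. Such an argument need never forget the rest of the trace, so it can label the words preceding two given traces independently.

A *$c$-move* takes a pair of types $(\theta_1,\theta_2)$ to $(\delta_{(c,\gamma_1)}(\theta_1),\delta_{(c,\gamma_2)}(\theta_2))$, for any labels $\gamma_1,\gamma_2$. A pair is *split* if it lies in $\Theta_{\rm fin}\times\Theta_{\rm inf}$ and its components disagree.

**Definition 4.** A *weak obstruction* is a non-empty set $R\subseteq\Theta^2$ in which every pair has a $c$-move into $R$ for every action $c$, and every pair can reach a split pair by zero or more moves within $R$.

**Theorem 3.** *A connective ensures monitorability for regular arguments if and only if it has no weak obstruction. This is decidable in EXPTIME. Over three actions it is EXPTIME-complete, already for LTL connectives.*

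*Proof.* Suppose that $\lambda$ is regular and that no extension of $s$ determines $C(\lambda)$. Put $h\equiv h'$ if $\mathrm{tp}_\lambda(uh)=\mathrm{tp}_\lambda(uh')$ for all $u$. This equivalence has finitely many classes, on which words act by prepending. Choose $y$ so that the set $V$ of classes meeting $y\,\mathrm{Trc}$ is as small as possible. Every word beginning with $y$ maps $V$ into $V$, and onto $V$ by minimality.

Since $sy$ does not determine $C(\lambda)$, there are a finite $f$ and an infinite $g$ in $y\,\mathrm{Trc}$ such that the types of $sf$ and $sg$ disagree. By Lemma 3 these types form a split pair. Let
$$R=\{(\mathrm{tp}_\lambda(usf),\mathrm{tp}_\lambda(usg))\mid u\in\mathrm{Act}^*\}.$$
Every pair has a $c$-move into $R$ for every $c$. Given $u$, choose $j\geq1$ such that $(yus)^j$ acts as the identity on $V$. The word $s(yus)^j$ ends in $us$, and prepending it to $f$ and $g$ yields the split pair again. Hence $R$ is a weak obstruction.

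Conversely, let $R$ be a weak obstruction. A bottom strongly connected component of its move graph is again one, so we may assume that $R$ is strongly connected. Take a split pair in $R$, with witnesses $f$ and $g$. For every $c$, this pair lies on a cycle that starts with a $c$-move. By Lemma 4 we may therefore assume that $g$ is not periodic.

For each pair in $R$ and each action, fix a move into $R$ whose target is as close as possible to a split pair. Label the traces $uf$ and $ug$, for non-empty $u$, by following these moves along $u$ from right to left. These traces are distinct from one another and from the suffixes of $f$ and $g$, which keep their labels. Give all other traces one fixed label.

The resulting $\lambda$ is regular. The chosen moves can reach a split pair from anywhere in $R$. So for every $u$ there is an $s$ such that the types of $suf$ and $sug$ disagree. By Lemma 1, $C(\lambda)$ is not monitorable.

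The union of all weak obstructions is found by repeatedly deleting from $\Theta^2$ the pairs that violate Def. 4. With Lemma 6, this takes exponential time. The lower bound is proved in Appendix B. ∎

The operational part of Thm. 1 has no counterpart here. By the proof of Prop. 1, a connective can ensure monitorability even though every verdict requires knowledge of the argument.

## 8 Connectives in Other Settings

*Infinite traces.* Much of the literature, including [4,8,9], takes properties to be subsets of $\mathrm{Act}^\omega$.

**Theorem 4.** *Theorems 1–3 hold for $\omega$-regular properties of infinite traces, with $\Theta_{\rm fin}$ replaced by the types of traces ending in $a^\omega$, and $\Theta_{\rm inf}$ by the types of the other ultimately periodic traces.*

*Proof.* The proofs use the finite and the infinite traces as a partition into two non-empty regular classes, each closed under adding and deleting prefixes. The traces that end in $a^\omega$ and those that do not form such a partition of $\mathrm{Act}^\omega$. Monitorable $\omega$-regular properties again have finite-state monitors [9]. Both witnesses $f$ and $g$ may now be periodic, so we apply Lemma 4 to each. In Appendix A we distinguish the cases $p=a$ and $p\neq a$.

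In Appendix B we redefine $\mathit{end}$ as $\mathsf G\#$, and replace each $\mathsf X\psi$ in the powers $\mathsf X^p$ of $\mathit{tick}$ by $\neg\mathit{end}\wedge\mathsf X\psi$. Distances are then measured to the first position satisfying $\mathit{end}$. When the controller wins, $s\#^\omega$ satisfies the property and $s(0\#)^\omega$ violates it. When it loses, the word $x$ ends in a bit, so the argument is unchanged. ∎

*Positive holes.* Open formulae in the syntax of [1] use their holes only positively. Our characterisations and upper bounds cover them, and preservation remains EXPTIME-hard for positive LTL connectives (Remark 2). Our other two lower bounds use negated holes. In particular, we do not know the exact complexity of preservation for positive recHML connectives.

## 9 Conclusion

For regular arguments, the connectives that preserve monitorability form a decidable class, and each of them comes with a combinator that preserves the operational guarantee. A library of specification patterns can therefore be checked once. Any nesting of the patterns that pass, applied to monitorable properties, can then be monitored by nesting their combinators. This guarantee concerns the continued availability of verdicts, and we make no claim that the composed monitors are small or prompt.

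The same question can be asked at the other levels of the hierarchy in [1], and for non-regular arguments. Our proofs rely on the word supplied by Lemma 1, which informative and non-regular properties need not have.

## References

1. L. Aceto, A. Achilleos, A. Francalanza, A. Ingólfsdóttir, K. Lehtinen. An operational guide to monitorability. SEFM 2019. Numbering as in arXiv:1906.00766.
2. R. Amjad, R. van Glabbeek, L. O'Connor. The infinite, in finite time. arXiv:2608.23096, 2026.
3. T. Anderson, J. Loftus, N. Rampersad, N. Santean, J. Shallit. Detecting palindromes, patterns and borders in regular languages. *Inf. Comput.* 207, 2009. arXiv:0711.3183.
4. A. Bauer. Monitorability of ω-regular languages. arXiv:1006.3638, 2010.
5. A. Chandra, D. Kozen, L. Stockmeyer. Alternation. *J. ACM* 28, 1981.
6. Z. Chen, Y. Chen, R. Hierons, Y. Wu. Four-valued monitorability of ω-regular languages. ICFEM 2020.
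7. V. Diekert, P. Gastin. First-order definable languages. In *Logic and Automata: History and Perspectives*, 2008.
8. V. Diekert, M. Leucker. Topology, monitorable properties and runtime verification. *Theor. Comput. Sci.* 537, 2014.
9. V. Diekert, A. Muscholl, I. Walukiewicz. A note on monitors and Büchi automata. ICTAC 2015. arXiv:1507.01020.
10. M. Dwyer, G. Avrunin, J. Corbett. Patterns in property specifications for finite-state verification. ICSE 1999.
11. A. El-Hokayem, Y. Falcone. On the monitoring of decentralized specifications: semantics, properties, analysis, and simulation. arXiv:1808.02692, 2018.
12. E. A. Emerson, C. Jutla. Tree automata, mu-calculus and determinacy. FOCS 1991.
13. A. Holroyd, O. Schramm, D. Wilson. Finitary coloring. *Ann. Probab.* 45, 2017. (Background for Example 1, which adapts the known contrast between two and more colours for shift-invariant colourings.)
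14. B. Imreh, M. Steinby. Directable nondeterministic automata. *Acta Cybernetica* 14, 1999.
15. M. Keane, M. Smorodinsky. A class of finitary codes. *Israel J. Math.* 26, 1977.
16. S. Lutz, D. Neider, R. Roy. Specification sketching for linear temporal logic. arXiv:2206.06722, 2022.
17. A. Pnueli, A. Zaks. PSL model checking and run-time verification via testers. FM 2006.
18. M. Vardi. A temporal fixpoint calculus. POPL 1988.
19. M. Volkov. Synchronizing automata and the Černý conjecture. LATA 2008.

## A Computing the Types That Occur

*Proof of Lemma 6.* The suffixes of a finite trace are distinct and can be labelled freely. So $\Theta_{\rm fin}$ is obtained by closing the possible types of $\varepsilon$ under the maps $\delta_{(c,\gamma)}$.

Call a non-empty word *primitive* if it is not a proper power. Every ultimately periodic trace can be written as $up^\omega$, where $p$ is primitive and $u$ is empty or ends in an action different from the last action of $p$. Its first $|u|+|p|$ suffixes are then distinct, and there are no others. Hence $\Theta_{\rm inf}$ consists of the types of the labelled words $v'v^\omega$, where $v'$ and $v$ are arbitrary labellings of such $u$ and $p$. Here the holes are read as atomic propositions.

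Prepending $v'$ is a reachability computation in $\Theta$. It thus suffices to decide, for each type $\theta$ and action $c$, whether the language
$$L_{\theta,c}=\{p\in\mathrm{Act}^*c\mid v^\omega\text{ has type }\theta\text{ for some labelling }v\text{ of }p\}$$
contains a primitive word. Whether a nondeterministic finite automaton accepts a primitive word is decidable in time polynomial in its size [3, Sec. 7]. We construct an automaton for $L_{\theta,c}$ with $2^{O(n^3)}$ states.

By the standard translation of fixpoint formulae, the infinite labelled words of type $\theta$ are accepted by an alternating parity automaton with $O(n)$ states and priorities. Its states are the closure formulae, their negations, an initial state and two sinks. Acceptance of $v^\omega$ is a parity game played on these states and the cyclically ordered positions of $v$. If the verifier wins, it has a positional winning strategy [12], which selects a set of successor states for each state and each position of $v$.

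Our automaton guesses the labels and this strategy one position at a time. It stores the triples $(q,j,q')$ such that some play following the strategy goes from $q$ at the start of $v$ to $q'$ at the current position, with greatest priority $j$. At the end of $v$, the strategy is winning exactly when the graph of stored triples has no cycle with odd greatest priority that is reachable from the initial state. The automaton checks this, and that the last action is $c$. ∎

## B The Lower Bounds

*Ring games.* A *ring game* has finitely many states, including an initial one, a tape alphabet with a blank, and a set $I$ of instructions $(q,d,e,q',d')$ with $e\in\{0,1\}$. It is played on a cyclic tape of $N$ cells, initially blank. In each round the environment picks a bit $e$. The controller must pick an instruction $(q,d,e,q',d')$ in which $q$ is the current state and $d$ the scanned symbol. The symbol $d'$ is written, the state becomes $q'$, and the head advances one cell. The controller wins if it can always respond.

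A ring game simulates a halting alternating Turing machine whose work space fits on the ring. The input is built into the states, and a left move is made by going once around the ring. The environment resolves universal choices and the controller resolves existential ones. Accepting states loop, and rejecting states have no instructions.

Since APSPACE = EXPTIME and AEXPSPACE = 2EXPTIME [5], deciding the winner is:

- EXPTIME-hard when $N$ is given in unary;
- 2EXPTIME-hard when $N\ge2^\ell$ is the product of the first $\ell$ primes and $\ell$ is given in unary.

*The connectives.* Take $\mathrm{Act}=\{0,1,\#\}$ and one hole $H_\iota$ for each $\iota\in I$. Read from right to left, a trace lists the environment's bits, with each $\#$ starting a new play. The argument supplies the controller's responses. Define:

- $\mathit{bit}=0\vee1$;
- $\mathit{reads}_d$, the disjunction of the $H_\iota$ such that $\iota$ reads $d$;
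- $\mathit{in}_q=\mathit{bit}\wedge\bigvee\{H_\iota\mid\iota\text{ enters }q\}$, with the extra disjunct $\#$ if $q$ is initial;
- $\mathit{old}_d=\mathit{bit}\wedge\bigvee\{H_\iota\mid\iota\text{ writes }d\}$, with the extra disjunct $\#$ if $d$ is blank.

The following formula checks every aspect of a response except the symbol read:
$$\mathit{step}=\mathit{bit}\to\bigvee_{\iota=(q,d,e,q',d')}\Big(e\wedge H_\iota\wedge\bigwedge_{\kappa\ne\iota}\neg H_\kappa\wedge\mathsf X\,\mathit{in}_q\Big).$$

The symbol read must be the one written $N$ rounds earlier, or blank if there was no such round. For unary $N$, LTL can say this directly. Put $B_d^1=\mathit{old}_d$ and $B_d^{j+1}=(\#\wedge\mathit{old}_d)\vee(\mathit{bit}\wedge\mathsf XB_d^j)$, and let
$$\mathit{cell}=\mathit{bit}\to\bigvee_d(\mathit{reads}_d\wedge\mathsf XB_d^N).$$

When $N$ is a product of primes, we check only every $N$-th position. The formula $\mathit{tick}=\bigwedge_p\min Y.(\mathit{end}\vee\mathsf X^pY)$, with $p$ ranging over these primes, holds of the finite traces whose length is divisible by $N$. In this case let
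$$\mathit{cell}=(\mathit{bit}\wedge\mathit{tick})\to\bigvee_d\Big(\mathit{reads}_d\wedge\mathsf X\big((\mathit{bit}\wedge\neg\mathit{tick})\ \mathsf U\ ((\mathit{tick}\vee\#)\wedge\mathit{old}_d)\big)\Big).$$

In both cases the connective is
$$C=\mathsf F\,\mathit{end}\wedge\mathsf G(\mathit{step}\wedge\mathit{cell}),$$
and it is computable in polynomial time. We show that $C$ preserves monitorability exactly when the controller loses. For unary $N$, we show that the same holds for ensuring monitorability. This suffices, because both complexity classes are closed under complement.

*If the controller wins.* Fix a positional winning strategy. For $u\in\{0,1\}^+$, let $\lambda(u\#h)$ make exactly one hole true: the one for the strategy's last response when the environment plays $u$ from right to left. On all other traces no hole is true.

This argument is regular. It is monitorable because every $s\#$ determines it. For every finite $s$, the trace $s\#$ satisfies $C(\lambda)$ and the trace $s\#^\omega$ violates it. So $C$ neither preserves nor ensures monitorability.

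*If the controller loses.* Let $\lambda$ be regular and monitorable, and take $z$ from Lemma 1. Then $\lambda(u\#zh)$ does not depend on $h$. Regard $u\mapsto\lambda(u\#z)$ as a proposed strategy. It cannot be winning, so there is a shortest $u\in\{0,1\}^+$ for which it fails to name exactly one instruction, or names an illegal one.

For unary $N$, every trace $u\#zh$ violates $\mathit{step}\wedge\mathit{cell}$. For a product of primes, every such trace that satisfies $\mathit{tick}$ does so.

Choose $j\ge1$ such that $x=u\#z0^j$ has length congruent to $1$ modulo $N$. In a finite trace with factor $x^N$, the distances from the starts of the $N$ copies of $x$ to the end cover all residues modulo $N$. In either case, therefore, some copy starts at a position that violates $\mathit{step}\wedge\mathit{cell}$. Infinite traces violate $\mathsf F\,\mathit{end}$. Hence $sx^N$ determines $C(\lambda)$ for every $s$, and $C$ preserves monitorability.

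Finally, let $N$ be unary and let $\lambda$ be any regular argument. For each trace $h$, the proposed strategy $u\mapsto\lambda(u\#h)$ fails, so some $u\#h$ violates $\mathit{step}\wedge\mathit{cell}$. Lemma 2, applied to the property $\mathsf F\neg(\mathit{step}\wedge\mathit{cell})$, gives a word that occurs in no trace of $C(\lambda)$. So $C$ ensures monitorability. This completes the proofs of Thms. 2 and 3. ∎

*Remark 2.* For preservation in LTL, negated holes can be avoided. Assume $|I|\ge2$, drop the conjuncts $\neg H_\kappa$ from $\mathit{step}$, and use
$$C^+=(\mathit{step}\wedge\mathit{cell})\ \mathsf U\bigvee_{\iota\ne\kappa}(H_\iota\wedge H_\kappa).$$
If the controller wins, use the argument above with all holes true at $\varepsilon$. Again $s\#$ satisfies the result and $s\#^\omega$ violates it.

If the controller loses, take $u$ and $z$ as above. In $su\#zh$, the until is resolved no later than the first position of $u$, where either two holes are true or the left operand fails. Up to that position, the values of both operands are independent of $h$. So $su\#z$ determines $C^+(\lambda)$ for every $s$. ∎
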